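# Online Shadow Tomography of Multi-Copy Observables at Nearly Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, O'Donnell, Pelecanos and Wright showed that $O(\log(m)\sqrt{\log d}/\varepsilon^3)$ copies of a $d$-dimensional state $\rho$ suffice to estimate $m$ adaptively chosen bounded observables to error $\varepsilon$. If the observables act jointly on $k$ copies, their bound grows as $\kappa^{3/2}$, where $\kappa=k/\varepsilon^2$ is the cost of a single estimate. We lower this exponent to the optimal value $1$, with a protocol that uses
$$\kappa\sqrt{\log d}\,\log^{3/2}(m)\cdot\operatorname{polylog}(\kappa\log d)$$
copies. The observables need no norm bound, and each error is at most $\varepsilon$ times the standard deviation of the observable. The nearly linear dependence on $k$ appears to be new even for classical data, where we also reduce $\log^{3/2}m$ to $\log m$.

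The proof lets the copies become heavily damaged and learns how to read them anyway. Its main tools are a negative-moment inequality for product states and a complex interpolation argument.

## 1 Introduction

We study Online Shadow Tomography when a query may involve several copies of the state. Such queries include purity, higher moments, and the acceptance probability of any test run on $k$ copies.

**Definition 1.1 ($k$-copy Online Shadow Tomography).** A protocol holds $n$ copies of an unknown state $\rho$ on a space $\mathcal H$ of dimension $d\ge2$. In each of $m\ge2$ rounds, an adversary who knows $\rho$ and the earlier answers presents an observable $0\preceq A^{(t)}\preceq I$ on $\mathcal H^{\otimes k}$. The protocol must estimate $\mu^{(t)}=\operatorname{Tr}(A^{(t)}\rho^{\otimes k})$ to error $\varepsilon\in(0,1]$ before the next round.

Write $\kappa=k/\varepsilon^2$. The main theorem of Chen, O'Donnell, Pelecanos and Wright [COPW26] treats $k=1$. Applied to $\rho^{\otimes k}$, it gives
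$$n=O\big(\kappa^{3/2}\sqrt{\log d}\,\log(m+\kappa\log d)\big).\tag{1}$$
The exponent $3/2$ also appears in the classical bound of Feldman and Steinke [FS17]. Gribelyuk et al. [GLL+26] recently improved the classical dependence on $\varepsilon$, but their theorem applied to $k$-tuples still costs $k^{3/2}$.

We remove the extra $\sqrt\kappa$. Throughout, $\widetilde O$ hides a fixed power of $\log(2\kappa\log 2d)$ and nothing that depends on $m$.

**Theorem 1.2.** There is a protocol for $k$-copy Online Shadow Tomography that succeeds with probability at least $9/10$ using
$$n=\widetilde O\Big(\frac{k\sqrt{\log d}\,\log^{3/2}m}{\varepsilon^2}\Big)$$
copies. More strongly, the $A^{(t)}$ may be arbitrary Hermitian operators on $\mathcal H^{\otimes k}$, and with probability at least $9/10$ all answers satisfy
$$|\widehat\mu^{(t)}-\mu^{(t)}|\le\varepsilon\sqrt{\operatorname{Var}_{\rho^{\otimes k}}(A^{(t)})}.$$

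This follows from a statement about arbitrary estimation procedures.

**Theorem 1.3.** Suppose each of $m$ adaptively chosen queries is a measurement on $k$ copies with at most $R\ge2$ outcomes, all real numbers. Then $\widetilde O(k\sqrt{\log d}\,\log^{3/2}(m\log 2R))$ copies suffice, with $\kappa=k$ in the hidden factor, for the following guarantee. With probability at least $9/10$, each answer lies in every interval to which that measurement, applied to $\rho^{\otimes k}$, gives probability at least $2/3$.

**Theorem 1.4.** If $\rho$ and all queries are diagonal in a known basis, both theorems hold with the exponent $3/2$ replaced by $1$.

Theorem 1.2 improves on (1) once $\kappa$ exceeds $\log m$ by a factor polylogarithmic in $\kappa\log d$. For example, if $m$ and $\log d$ are polynomial in $\kappa$, it saves a factor $\kappa^{1/2-o(1)}$. For smaller $\kappa$, (1) remains better. Our protocol is not computationally efficient, and we have not optimized the hidden logarithms.

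**Remark 1.5 (Optimality).** Fix a small constant $\varepsilon_0$, suppose $p=1/(\varepsilon_0^2\kappa)\le1$, and dilute $\rho$ to $\rho'=p\rho\oplus(1-p)$. For $0\preceq A\preceq I$, the observable $\frac1{kp}\sum_{i\le k}(A\oplus0)_i$ has mean $\operatorname{Tr}(A\rho)$ and variance at most $\varepsilon_0^2/\varepsilon^2$ in $\rho'^{\otimes k}$. An $n$-copy protocol with the variance guarantee therefore solves the single-copy problem to error $\varepsilon_0$ with $O(n/\kappa)$ copies.

So for small constant failure probability, and in the range of $d,m$ where the classical $\Omega(\sqrt{\log d}\log m)$ bound of Lyu and Talwar [LT25] applies, that guarantee requires $n=\Omega(\kappa\sqrt{\log d}\log m)$. Up to the hidden factor, Theorem 1.4 is then optimal and Theorem 1.2 is within $\sqrt{\log m}$ of optimal. We do not know whether this last factor is needed.

### 1.1 Related work

**Adaptive Data Analysis.** Bassily et al. [BNS+16] proved the classical $\varepsilon^{-3}$ rate. Feldman and Steinke [FS17, Theorem 5.4] proved the classical version of Theorem 1.3 with $O(k^{3/2}\sqrt{\log d}\log(m\log R))$ samples. We use their reduction by binary search.

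Gribelyuk et al. [GLL+26, Theorem 1.5] obtained $\varepsilon^{-2}\sqrt{\log d}\operatorname{polylog}(m/\varepsilon)$ for classical queries with $k=1$. The outer structure of our protocol is theirs: a hierarchy of samples with shrinking correction budgets, in which a disagreement updates both neighbouring levels and the last level never learns. Their levels learn by reweighting individual samples. Our contribution is a learner that handles nonlinear queries and survives measurement back-action.

**Shadow Tomography.** The problem is due to Aaronson [Aar20], and online protocols preceding [COPW26] appear in [AR19, BO24]. From [COPW26] we take soft threshold tests on averaged observables, the number operator, and the principle that damage is charged only to flagged tests. Offline, $O(\log^2(m)/\varepsilon^2)$ copies suffice in every dimension [JHL26, GPS+26], but those protocols need the observables in advance.

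**Concentration and interpolation.** Lemma 3.3 is in the spirit of Talagrand's control by several points [Tal95] and of reverse hypercontractivity [BDR20]. Polynomial approximation is an established route to quantum concentration bounds; see [AM23]. Our use of pinching and of the three-lines theorem is inspired by Sutter, Berta and Tomamichel [SBT17].

## 2 Technical overview

### 2.1 Terminology and standard facts

An *effect* is an operator $0\preceq B\preceq I$. We fix a purification $\psi$ of $\rho$ and extend physical operators by the identity on the purifying registers. For Hermitian $H$ with spectral projectors $Q_a$, the *pinching* is $\mathcal P_H(X)=\sum_aQ_aXQ_a$. Implied constants are absolute. We use three known facts.

- **Quantum union bound** [Gao15]. If projectors $\Theta_j$ and a state $\sigma$ satisfy $\operatorname{Tr}(\Theta_j\sigma)\ge1-e_j$, then $\operatorname{Tr}(\Theta_q\cdots\Theta_1\sigma\Theta_1\cdots\Theta_q)\ge1-4\sum_je_j$.
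- **Matrix multiplicative weights** [AK16]. Let $B_1,\dots,B_q$ be effects in dimension $D$, let $0<\eta\le1$, and let $\sigma_j\propto\exp(\eta\sum_{i<j}B_i)$ be states. Then $\sum_j\operatorname{Tr}B_j(\sigma-\sigma_j)\le\eta q+\eta^{-1}\ln D$ for every state $\sigma$.
- **Three lines.** Let a matrix-valued analytic function be bounded on $0\le\operatorname{Re}\zeta\le c$, with norm at most $1$ on the left edge and at most $A$ on the right edge. Then its norm at $\zeta$ is at most $A^{\operatorname{Re}\zeta/c}$.

### 2.2 A hierarchy of damaged teachers

It suffices to treat constant accuracy. A classical student learning $\rho^{\otimes k}$ makes about $k\log d$ mistakes. A teacher who stays undamaged while flagging them uses about $\sqrt{k\log d}\log m$ blocks of $k$ copies, which explains (1).

We use about $\log k$ teachers, each checking the previous one and each allowed half as many flags. The last teacher flags only about $\log d$ times and stays undamaged. The others may lose almost all fidelity with their initial state, even within one block. Each of them therefore replaces the query by a learned *proxy* observable.

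### 2.3 Predicting from an overfitted block

Classically, the proxy is a weighted average of the query over resampled versions of the block. A version keeps one sample from each group of sixteen and occasionally substitutes a uniformly random point. Versions that predict badly lose weight.

Our negative-moment inequality says that leaking $s$ bits about a block costs only about $s\log d$ in regret. With $b$ blocks, each flag leaks about $\log^2(m)/b^2$ bits per block. Thus $b\approx\sqrt{\log d}\log m$ makes the regret a small fraction of the number of flags.

### 2.4 Controlling back-action

A quantum block also changes as it is tested. The learner hedges against this by mixing in a little of every disturbance that might have occurred. We express the regret as the derivative at $0$ of an analytic function. On the imaginary axis, this function describes a nearly isometric process. At real part about $1/\log d$, the disturbances are damped enough to be summed term by term. This damping costs the extra $\sqrt{\log m}$.

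## 3 Two estimates for a single block

### 3.1 Soft tests

A *pool* consists of $b$ identical registers called *blocks*. For an effect $C$ on one block, let $\overline C=\frac1b\sum_{j=1}^bC_j$, where $C_j$ acts on block $j$.

**Definition 3.1.** Given a threshold $a$ and a sharpness $\lambda$, let $\alpha(x)=\frac\pi2\min\{1,e^{\lambda(x-a)}\}$. The *soft test* of $C$ has Kraus operators
$$E_0=\cos\alpha(\overline C)\quad(\textit{pass}),\qquad E_1=\sin\alpha(\overline C)\quad(\textit{flag}).$$
We put $\gamma=(\pi\lambda/b)^2$ and always assume $\gamma\le1/16$.

A superscript $\circ$ means that $\overline C$ is replaced by $\overline C^\circ=\overline C-C_1/b$, so that block 1 is not touched. Set
$$\Delta=\alpha(\overline C)-\alpha(\overline C^\circ),\qquad D_y=E_y-E_y^\circ,\qquad G=D_0^2+D_1^2.$$
All these operators commute. Since $e^{\lambda/b}-1\le2\lambda/b$ and $\alpha\le\frac\pi2\sin\alpha$,
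$$0\preceq\Delta\preceq\sqrt\gamma\,E_1^\circ\preceq\sqrt\gamma\,E_1.\tag{2}$$
The subtraction formula for the cosine gives
$$G=2I-2\cos\Delta\preceq\Delta^2,\qquad\sum_yE_yD_y=\frac G2=-\sum_yE_y^\circ D_y.\tag{3}$$

A *test tree of budget $K$* is a finite binary tree with a soft test at each inner node and at most $K$ flags on each branch. Let $V_h$ be the product of the Kraus operators leading to node $h$, with later operators on the left. Summing over leaves gives an isometry $V=\sum_\tau|\tau\rangle\otimes V_\tau$, and likewise $V^\circ$. The expected number of flags is at most $K$, so (2) and (3) imply
$$\sum_{h\text{ inner}}\langle V_hv,G_hV_hv\rangle\le\gamma K\|v\|^2,\tag{4}$$
and the same holds with $V_h^\circ$ in place of $V_h$.

**Lemma 3.2.** Consider a test tree of budget $K$.

(a) We have $\|V-V^\circ\|\le\sqrt{\gamma K}$. Hence the expectations of any operator of norm at most $1$ in $Vv$ and in $V^\circ v$ differ by at most $2\sqrt{\gamma K}\|v\|^2$.

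(b) Let $|w|=1$. Form $V'_\tau$ by replacing each $E_y$ with $U(E_y^\circ+wD_y)$, where the unitary $U$ may depend on the edge. Then $\sum_\tau\|V'_\tau v\|^2\le e^{4\gamma K(1-\operatorname{Re}w)}\|v\|^2$.

*Proof.* (a) By (3), $\sum_yE_y^\circ E_y=I-G/2$. Telescoping over the tree gives
$$\|(V-V^\circ)v\|^2=\operatorname{Re}\sum_{h\text{ inner}}\langle V_h^\circ v,G_hV_hv\rangle.$$
Now apply Cauchy–Schwarz and both versions of (4).

(b) Write $E'_y=E_y^\circ+wD_y$. By (3), $|E_0'|^2+|E_1'|^2=I+(1-\operatorname{Re}w)G$. Also $|E_1'|\succeq(1-\sqrt\gamma)E_1^\circ$, so $G\preceq2\gamma|E_1'|^2$. With $u=2\gamma(1-\operatorname{Re}w)\le1/4$, we get $|E'_0|^2+(1-u)|E'_1|^2\preceq I$. By induction on the tree,
$$\sum_\tau(1-u)^{\#\text{flags}(\tau)}\|V'_\tau v\|^2\le\|v\|^2.$$
Finally, $(1-u)^{-K}\le e^{2uK}$. ∎

### 3.2 A negative-moment inequality

Define a channel $\mathcal R$ from $16r$ copies to $r$ copies as follows. Split the input into $r$ groups of sixteen and keep a uniformly random copy from each group. Then replace each kept copy by $I/d$, independently with probability $1/(2r)$.

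**Lemma 3.3.** Let $\Pi$ be an effect with $\operatorname{Tr}(\Pi\rho^{\otimes r})\ge1/2$. Then $Z=\mathcal R^\dagger(\Pi)$ is positive definite, and
$$\|Z^{-\vartheta/2}\psi^{\otimes16r}\|\le8\qquad\text{for}\qquad\vartheta=\frac1{4\log_2(2dr)}.$$

*Proof.* The event that all kept copies are replaced contributes a positive multiple of $I$ to $Z$, so $Z\succ0$.

Let $P=|\psi\rangle\langle\psi|$, $P_S=\prod_{i\in S}P_i$, and $\mathsf N=\sum_{i=1}^r(I-P_i)$. Put $u=\Pi\psi^{\otimes r}$ and $c=\langle\psi^{\otimes r},u\rangle\ge1/2$. Then $\|u\|\le1$ and $uu^\dagger\preceq\Pi$.

For $\mathbf i\in[16]^r$, let $J_{\mathbf i}$ be the isometry that places $r$ purified registers at the positions selected by $\mathbf i$ and fills all other positions with $\psi$. Let $J=\mathbb E_{\mathbf i}J_{\mathbf i}$. Each group contributes a factor $\frac1{16}I+\frac{15}{16}P$ to $J^\dagger J$, so
$$J^\dagger J=16^{-\mathsf N},\qquad J\psi^{\otimes r}=\psi^{\otimes16r}.$$

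Consider the part of $Z$ in which exactly the set $S$ is replaced. Since $\rho\preceq I$,
$$I_S\otimes\operatorname{Tr}_S\Pi\succeq P_S\Pi P_S\succeq(P_Su)(P_Su)^\dagger.$$
A positive operator $X$ placed at the positions $\mathbf i$ dominates $J_{\mathbf i}XJ_{\mathbf i}^\dagger$. Using convexity of $v\mapsto vv^\dagger$ and $(1-\frac1{2r})^r\ge\frac12$, we obtain $Z\succeq\frac12(2dr)^{-|S|}(JP_Su)(JP_Su)^\dagger$. Equivalently,
$$\|Z^{-1/2}JP_Su\|^2\le2(2dr)^{|S|}.\tag{5}$$

For $0\le s\le r$, define
$$q_s(x)=\prod_{j=1}^s(1-x/j),\qquad v_s=c^{-1}Jq_s(\mathsf N)u.$$
The polynomial equals $1$ at $0$ and vanishes at $1,\dots,s$. At integers $x>s$ its modulus is $\binom{x-1}s\le2^{x-1}$. Therefore $v_r=\psi^{\otimes16r}$, and
$$\|v_s-\psi^{\otimes16r}\|\le2\max_{x\ge s+1}4^{-x}2^{x-1}=2^{-s-1}.$$
Expanding each factor as $(1-r/j)I+\frac1j\sum_iP_i$ writes $q_s(\mathsf N)$ as a combination of the $P_S$ with $|S|\le s$. The absolute values of the coefficients sum to at most $(2r)^s$. By (5), $\|Z^{-1/2}v_s\|\le3(2dr)^{3s/2}$.

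Let $w_s=v_s-v_{s-1}$, with $v_{-1}=0$. Since $2dr\ge4$,
$$\|w_s\|\le2^{1-s},\qquad\|Z^{-1/2}w_s\|\le2^{1-s}\cdot3(2dr)^{2s}.$$
Hölder's inequality gives
$$\|Z^{-\vartheta/2}w_s\|\le\|w_s\|^{1-\vartheta}\|Z^{-1/2}w_s\|^\vartheta\le2\cdot3^{1/8}\,2^{-s/2}.$$
These bounds sum to less than $8$. ∎

## 4 Nearly linear rate

We first reduce to a decision problem. A *threshold query* is an effect $B$ on $\mathcal H^{\otimes k}$. The answer $0$ is correct if $\operatorname{Tr}(B\rho^{\otimes k})<2/3$, and the answer $1$ is correct if $\operatorname{Tr}(B\rho^{\otimes k})>1/3$.

**Theorem 4.1.** With probability at least $9/10$, one can correctly answer $m$ adaptively chosen threshold queries using $\widetilde O(k\sqrt{\log d}\log^{3/2}m)$ copies, where $\kappa=k$.

*Proof of Theorems 1.3 and 1.2.* Let a measurement have outcome $X\in\{v_1<\dots<v_R\}$ on $\rho^{\otimes k}$, and let $B_i$ be the effect of the event $X\le v_i$. Assign the answer $0$ to $B_0=0$ and the answer $1$ to $B_R=I$. Binary search uses $\lceil\log_2R\rceil$ threshold queries to find $i$ such that $B_{i-1}$ is answered $0$ and $B_i$ is answered $1$. If these answers are correct, both $\Pr[X\le v_i]$ and $\Pr[X\ge v_i]$ exceed $1/3$. So $v_i$ lies in every interval of probability at least $2/3$, which proves Theorem 1.3.

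For Theorem 1.2, let $X$ be the average of $\lceil3/\varepsilon^2\rceil$ independent spectral measurements of $A^{(t)}$. This uses $O(\kappa)$ copies and has $\log R=O(\kappa\log d)$. By Chebyshev's inequality, $X$ meets the required error bound with probability at least $2/3$. ∎

### 4.1 Description of protocol

Let $c_0$ be a large integer constant, and set
$$L=\lceil\log_2k\rceil+2,\qquad\eta=\frac1{c_0L^2},\qquad M=\eta^{-3},\qquad K_\ell=2^{L-\ell}M\lceil\ln d\rceil\quad(0\le\ell\le L),$$
$$T=m+K_0,\qquad r_0=\lceil\eta^{-4}\ln(8K_0)\rceil,\qquad r=kr_0.$$
Take $\vartheta$ from Lemma 3.3, and note that $1/\vartheta=O(\eta^{-1}\log d)$. Finally, set
$$\xi=2M+\frac{3\ln T}\vartheta,\qquad\lambda=20L\ln T,\qquad b=\Big\lceil\frac{\pi\lambda}\eta\sqrt{\xi+K_L}\Big\rceil.$$
These choices ensure
$$\gamma M\le\gamma\xi\le\eta^2,\qquad\gamma K_L\le\eta^2.\tag{6}$$

Level $0$ stores the description of a state $\sigma$ on $\mathcal H^{\otimes k}$. It is proportional to $\exp(\eta\sum B')$, summed over the effects $B'$ on which level $1$ has flagged so far.

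Each level $1\le\ell\le L$ owns a pool of $b$ blocks and uses the threshold $a_\ell=\frac12+\frac\ell{10L}$. At level $L$, a block has $k$ copies and the proxy of an effect is the effect itself. At a *middle level* $1\le\ell<L$, a block has $16r$ copies and proxies are computed as follows.

**Proxies.** The level stores the description of a completely positive map $\Lambda$ from operators on $r$ copies to operators on a block. Initially $\Lambda=\mathcal R^\dagger$. Write $Y=\Lambda(I)$, which stays positive definite by Lemma 4.3 below.

For an effect $B$ on $k$ copies, let $\widehat B$ be its average over $r_0$ disjoint groups of $k$ copies, and put
$$\widetilde C=\int_0^\infty(Y+sI)^{-1}\Lambda(\widehat B)(Y+sI)^{-1}\,ds.$$
This is the derivative of the matrix logarithm at $Y$ in the direction $\Lambda(\widehat B)$. It is an effect because $0\preceq\Lambda(\widehat B)\preceq Y$. The proxy $C$ is obtained by rounding the eigenvalues of $\widetilde C$ down to multiples of $\eta$.

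**Feedback.** Let $\Theta_u=\mathbf 1_{\widehat B\ge u}$. On receiving nonzero feedback $g\in[-1,1]$ for $B$, the level replaces $\Lambda$ by $\Lambda\circ\mathcal M$, where
$$\mathcal M(X)=\int_0^1\big[(1-\eta g)\,\Theta_uX\Theta_u+(I-\Theta_u)X(I-\Theta_u)\big]\,du.$$
Note that $\mathcal M(I)=I-\eta g\widehat B$.

**Epochs.** An epoch of the level ends after every $M$ nonzero feedbacks. Let $C^{(1)},\dots,C^{(p)}$ be all the proxies it tested during the epoch, in order. Using the current $Y$, define
$$H=\lfloor-\tfrac12\ln Y\rfloor,\qquad\mathcal D_t=(1-\tfrac1T)\,\mathrm{id}+\tfrac1T\mathcal P_{C^{(t)}}.$$
The level then replaces $\Lambda$ by
$$\Lambda'(X)=\mathcal P_H\circ\mathcal D_p\circ\cdots\circ\mathcal D_1\circ\mathcal P_H\big(e^H\Lambda(X)e^H\big).\tag{7}$$

All of this is classical computation. The only operations on the copies are the soft tests below.

> **Algorithm 1.** On a threshold query $B$, repeat the following *sweep* until an answer is given.
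>
> 1. If $\operatorname{Tr}(B\sigma)\le1/2$, set $B'=B$ and propose the answer $0$. Otherwise set $B'=I-B$ and propose $1$.
> 2. For $\ell=1,\dots,L$, apply to pool $\ell$ the soft test of its proxy for $B'$, with threshold $a_\ell$. Stop at the first flag.
> 3. If no level flags, output the proposed answer.
> 4. If level $\ell$ flags, give feedback $g=1/2$ for $B'$ to level $\ell$ and $g=-1$ to level $\ell-1$. Abort if level $\ell$ has now flagged $K_\ell$ times in total.

All other feedbacks are $0$, and level $L$ ignores its feedback. There are at most $m+\sum_{\ell\ge1}K_\ell\le T$ sweeps. Since $\xi+K_L=O(\eta^{-3}\log d\log T)$, the number of copies is at most
$$16rbL=O\big(kL^{15}\log(K_0)\sqrt{\log d}\,\log^{3/2}T\big),\tag{8}$$
which is the bound claimed in Theorem 4.1.

### 4.2 Failure is unlikely

Fix $\rho$ and the adversary. Conditioned on the classical history, the pools are in a product state. So when studying one level, we may generate the outcomes of all other levels from independent random numbers and their conditional outcome probabilities. Fixing these numbers and the adversary's coins turns the chosen level into a test tree of depth at most $T$. Each edge of the tree carries a definite feedback. We prove bounds for every such tree and then average.

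The pool starts in a tensor power $\Psi$ of $\psi$. Each vector $V_h\Psi$ is invariant under permutations of the blocks, so $C_1$ and $\overline C$ have the same expectation in it.

In a given sweep, let $\mu=\operatorname{Tr}(B'\rho^{\otimes k})$ and $x_0=\operatorname{Tr}(B'\sigma)$. For $\ell\ge1$, let $x_\ell$ be the expectation of the averaged proxy $\overline C$ in the conditional state of pool $\ell$ just after its test. With $g_\ell$ the feedback to level $\ell$, define
$$\operatorname{Reg}_\ell=\mathbb E\sum_{\text{sweeps}}g_\ell\,(x_\ell-\mu).$$

**Proposition 4.2.** Every middle level satisfies $\operatorname{Reg}_\ell\le O(\eta K_\ell)$.

The proof is in Section 4.3. We first show how it gives the theorem.

*Proof of Theorem 4.1.* The same regret bound holds at the two end levels. At level $0$, multiplicative weights gives $\operatorname{Reg}_0\le\eta K_1+\eta^{-1}k\ln d\le2\eta K_0$.

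At level $L$, cut the tree at any stopping time. To each leaf attach either $0$ or $\pm(B'-\mu I)$ on block 1, where $B'$ is the last effect tested. The resulting operator has expectation zero in $V^\circ\Psi$, because block 1 is untouched there. By Lemma 3.2(a) and (6), its expectation in $V\Psi$ is at most $2\eta$. Stopping at the $j$-th flag and summing over $j\le K_L$ gives $\operatorname{Reg}_L\le\eta K_L$.

*Wrong answers.* A wrong answer requires level $L$ to pass an effect with $\mu\ge2/3$. After a pass, the pool is supported on $\overline{B'}\le a_L=3/5$. Stop at the first such pass and attach $\mu I-B'$. The preceding bound shows that a wrong answer has probability at most $2\eta/(\frac23-\frac35)=30\eta$.

*Aborts.* Let $F_\ell$ count the flags at level $\ell$, and let $\delta=1/(20L)$. Whenever level $\ell$ is tested, we have $x_{\ell-1}\le a_\ell-2\delta$. Moreover, for all $x\in[0,1]$,
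$$\sin^2\alpha(x)\,(x-a_\ell+\delta)\ge-3e^{-2\lambda\delta}=-3T^{-2}.$$
Summing over the at most $T$ tests of this level gives
$$\mathbb E\sum_{\text{flags at }\ell}(x_\ell-x_{\ell-1})\ge\delta\,\mathbb EF_\ell-3/T.$$
Since $K_{\ell-1}=2K_\ell$, the true values $\mu$ cancel in the identity
$$\sum_{\ell=0}^L\frac{2\operatorname{Reg}_\ell}{K_\ell}=\sum_{\ell=1}^L\frac1{K_\ell}\,\mathbb E\sum_{\text{flags at }\ell}(x_\ell-x_{\ell-1}).$$
The left side is at most $O(L\eta)$, and $1/T\le\eta$. By Markov's inequality,
$$\Pr[\text{abort}]\le\sum_{\ell=1}^L\frac{\mathbb EF_\ell}{K_\ell}\le O(L^2\eta)=O(1/c_0).$$
Taking $c_0$ large makes the total failure probability smaller than any desired constant. ∎

### 4.3 Regret of a damaged pool: Proof of Proposition 4.2

Fix the test tree of a middle level, and put $K=2K_\ell$, so that $M\le K\le K_0$. Every flag carries nonzero feedback, and every branch has at most $K$ nonzero feedbacks. For the analysis, we close any unfinished epoch at the leaf. Each branch then has at most $2K/M$ epochs.

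Index the tests on a branch $\tau$ by $t$, and write
$$\beta_\tau=\frac\eta2\sum_tg_t\mu_t.$$
The first lemma bounds the learner's loss during an epoch by the operator $H$.

**Lemma 4.3.** At the start of each epoch, and after the last one, $e^{-2}I\preceq Y\preceq I$. Each epoch satisfies $\|H\|\le M$ and
$$\eta\sum_{t\in\text{epoch}}g_t\widetilde C^{(t)}\preceq2H+2I.$$

*Proof.* Initially $Y=I$. A feedback changes $Y$ to $Y'=Y-\eta g\Lambda(\widehat B)$, which lies between $(1-\eta)Y$ and $(1+\eta)Y$. So within the epoch $Y$ stays positive definite, and $\|H\|\le1+\eta M\le M$. At the end, $e^{-2}I\preceq e^HYe^H\preceq I$. The other maps in (7) are positive and unital, so they preserve these bounds.

By operator concavity of the logarithm, $\ln Y'\preceq\ln Y-\eta g\widetilde C$. Summing over the epoch gives
$$\eta\sum_tg_t\widetilde C^{(t)}\preceq\ln Y_{\rm start}-\ln Y_{\rm end}\preceq2H+2I.\qquad∎$$

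Next we compare the accumulated feedback with the true values.

**Lemma 4.4.** Let $\mathcal M_1,\dots,\mathcal M_q$ be the feedback maps along $\tau$, and let $X_\tau=\mathcal M_1\circ\cdots\circ\mathcal M_q(I)$. There is $Z_\tau\succ0$ such that
$$\mathcal R^\dagger(X_\tau)\succeq e^{-2\beta_\tau-5\eta^2K}Z_\tau,\qquad\|Z_\tau^{-\vartheta/2}\psi^{\otimes16r}\|\le8.$$

*Proof.* In the integral defining $\mathcal M_j$, keep only the first term when $u<\mu_j-\eta^2$ and only the second when $u>\mu_j+\eta^2$. Discard all other $u$. This can only decrease $X_\tau$. Since $\eta\le1/10$, the retained weight is at least
$$1-\eta g_j\mu_j-3\eta^2\ge e^{-\eta g_j\mu_j-5\eta^2}.$$
By Hoeffding's inequality, each retained projector accepts $\rho^{\otimes r}$ with probability at least $1-e^{-2r_0\eta^4}\ge1-1/(8K)$.

Hence $X_\tau\succeq e^{-2\beta_\tau-5\eta^2K}\Pi$, where $\Pi$ is a convex combination of effects $\Theta'_1\cdots\Theta'_q\cdots\Theta'_1$ built from retained projectors. The quantum union bound gives $\operatorname{Tr}(\Pi\rho^{\otimes r})\ge1/2$. Take $Z_\tau=\mathcal R^\dagger(\Pi)$ and apply Lemma 3.3. ∎

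We now account for back-action. A *pattern* $\omega$ is a partial function from $\{1,\dots,T\}$ to $\{0,\eta,2\eta,\dots,1\}$, and $|\omega|$ is the size of its domain. For a branch $\tau$ that contains all the tests in this domain, let $W_{\tau,\omega}(\zeta)$ be the time-ordered product of the following operators on one block:

- the projector $\mathbf 1_{C^{(t)}=\omega(t)}$ at each test $t$ in the domain of $\omega$;
- the operator $e^{\zeta H}$ after the last test of each epoch.

**Lemma 4.5.** If $\operatorname{Re}\zeta=\vartheta$, then
$$\|W_{\tau,\omega}(\zeta)\psi^{\otimes16r}\|\le8e^{\vartheta\Gamma},\qquad\text{where}\quad\Gamma=\beta_\tau+O(\eta^2K)+|\omega|(2M+\ln T).$$

*Proof.* First let $\operatorname{Re}\zeta=1$. Consider an epoch with $p$ tests, $j$ of them in the domain of $\omega$. Let $W$ be the product of those $j$ projectors. Let $Q_a$ be the spectral projectors of $H$, indexed by integers $|a|\le M$, and set $A_{a,a'}=e^{a'}Q_aWQ_{a'}$. Keeping one Kraus term from each $\mathcal D_t$ in (7) shows that for $X\succeq0$,
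$$\Lambda'(X)\succeq(1-1/T)^p\,T^{-j}\sum_{a,a'}A_{a,a'}\Lambda(X)A_{a,a'}^\dagger.$$

On the other hand, $e^{\zeta H}W=\sum_{a,a'}e^{\zeta a-a'}A_{a,a'}$. The coefficients have modulus at most $e^{2M}$. If $j=0$, only terms with $a=a'$ occur, and their coefficients have modulus $1$. By Cauchy–Schwarz,
$$(e^{\zeta H}W)\Lambda(X)(e^{\zeta H}W)^\dagger\preceq(2M+1)^2(1-1/T)^{-p}(Te^{4M})^j\,\Lambda'(X).\tag{9}$$

Apply (9) to successive epochs. In each, take $X$ to be the composition of all later feedback maps, evaluated at $I$. Then $\Lambda'(X)$ for one epoch equals $\Lambda(X)$ for the next. The chain starts at $\mathcal R^\dagger(X_\tau)$ and ends at the final $Y\preceq I$. Since $(1-1/T)^{-T}\le4$,
$$W_{\tau,\omega}(\zeta)\,\mathcal R^\dagger(X_\tau)\,W_{\tau,\omega}(\zeta)^\dagger\preceq4(2M+1)^{4K/M}(Te^{4M})^{|\omega|}I.$$
We have $4(2M+1)^{4K/M}=e^{O(\eta^2K)}$. So Lemma 4.4 gives $\|W_{\tau,\omega}(\zeta)Z_\tau^{\zeta/2}\|\le e^\Gamma$ on the line $\operatorname{Re}\zeta=1$.

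On the line $\operatorname{Re}\zeta=0$, the same operator is a product of projectors and unitaries. By the three-lines theorem, its norm is at most $e^{\vartheta\Gamma}$ when $\operatorname{Re}\zeta=\vartheta$. Apply it to $Z_\tau^{-\zeta/2}\psi^{\otimes16r}$, which has norm at most $8$. ∎

Lemma 4.5 concerns one branch and one pattern. The next lemma turns it into a statement about the actual process. Let $\mathcal E$ be the set of nodes at which an epoch ends, and let $H_h$ denote that epoch's operator $H$, acting on block 1.

**Lemma 4.6.**
$$\sum_{h\in\mathcal E}\langle V_h\Psi,H_hV_h\Psi\rangle-\mathbb E\beta_\tau\le O\big(\eta^2K+1/\vartheta+\gamma\xi K\big).$$

*Proof.* Form $V_\tau(\zeta)$ from $V_\tau$ by replacing each $E_y$ with $E_y^\circ+e^{-\xi\zeta}D_y$ and inserting $e^{\zeta H_h}$ at each node $h\in\mathcal E$ on the branch. Define
$$\Phi(\zeta)=\exp\big(2\gamma K(e^{-\xi\zeta}-1)\big)\sum_\tau e^{-\zeta\beta_\tau}\langle V_\tau\Psi,V_\tau(\zeta)\Psi\rangle.$$
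This function is entire and bounded on the strip $0\le\operatorname{Re}\zeta\le\vartheta$, and $\Phi(0)=1$.

*The left edge.* Here the inserted operators are unitary and $w=e^{-\xi\zeta}$ has modulus $1$. By Cauchy–Schwarz and Lemma 3.2(b), the sum has modulus at most $e^{2\gamma K(1-\operatorname{Re}w)}$. The prefactor cancels this, so $|\Phi|\le1$.

*The right edge.* Decompose each difference operator according to the eigenvalue of the proxy on block 1:
$$D_y=\sum_c\mathbf 1_{C=c}\otimes D_{y,c}.$$
Here $D_{y,c}$ acts on the other blocks, and we set it to zero if $c$ is not an eigenvalue. By (2) and (3), $D_{0,c}^2+D_{1,c}^2\preceq I$. Expanding the product gives
$$V_\tau(\zeta)=\sum_\omega e^{-\xi\zeta|\omega|}\,W_{\tau,\omega}(\zeta)\otimes R_{\tau,\omega}.$$
The operator $R_{\tau,\omega}$ is the time-ordered product of $D_{y,\omega(t)}$ at tests in the domain of $\omega$ and $E_y^\circ$ at all other tests. Terms for which $\tau$ is too short are zero.

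For each fixed $\omega$, induction on the tree gives $\sum_\tau R_{\tau,\omega}^\dagger R_{\tau,\omega}\preceq I$. The vector $\Psi$ is a product across blocks. So the triangle inequality over $\omega$, Lemma 4.5 and the choice of $\xi$ give
$$\Big(\sum_\tau\|e^{-\zeta\beta_\tau}V_\tau(\zeta)\Psi\|^2\Big)^{1/2}\le8e^{O(\vartheta\eta^2K)}\sum_\omega T^{-2|\omega|}.$$
A pattern has $1/\eta+1\le T$ possible values at each test, so the last sum is at most $(1+1/T)^T\le e$. The prefactor of $\Phi$ has modulus at most $1$. Thus $|\Phi|\le8e\cdot e^{O(\vartheta\eta^2K)}$ on this edge.

*The derivative.* By the three-lines theorem, $\ln|\Phi(x)|\le x\cdot O(\eta^2K+1/\vartheta)$ for $0\le x\le\vartheta$. Hence $\operatorname{Re}\Phi'(0)\le O(\eta^2K+1/\vartheta)$.

To compute $\Phi'(0)$, differentiate one factor at a time. Summing over the subtree below that factor removes all later operators, because they form an isometry. Using (3),
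$$\Phi'(0)=\sum_{h\in\mathcal E}\langle V_h\Psi,H_hV_h\Psi\rangle-\mathbb E\beta_\tau-\frac\xi2\sum_{h\text{ inner}}\langle V_h\Psi,G_hV_h\Psi\rangle-2\gamma\xi K.$$
The lemma now follows from (4). ∎

*Proof of Proposition 4.2.* By permutation symmetry, we may evaluate each proxy in $\operatorname{Reg}_\ell$ on block 1. We then move each evaluation to the end of its epoch.

Let $h$ be a node reached with nonzero feedback. The rest of its epoch is a test tree of budget $M$, whose isometry $V^\circ$ preserves all expectations on block 1. By Lemma 3.2(a) and (6), the move changes the contribution of $h$ by at most $2\eta\|V_h\Psi\|^2$. Replacing $C$ by $\widetilde C$ costs at most another $\eta\|V_h\Psi\|^2$. The weights $\|V_h\Psi\|^2$ of these nodes sum to at most $K$.

Lemma 4.3 now bounds the regret of the tree by
$$3\eta K+\frac2\eta\Big(\sum_{h\in\mathcal E}\langle V_h\Psi,H_hV_h\Psi\rangle-\mathbb E\beta_\tau+\frac{2K}M\Big).$$
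By Lemma 4.6 and (6), this is at most $O(\eta K+1/(\eta\vartheta))$. Finally, $1/(\eta\vartheta)=O(\eta^{-2}\log d)=O(\eta K)$. ∎

## 5 Classical rate

For diagonal inputs the blocks do not change, and a change of measure replaces the interpolation.

*Proof of Theorem 1.4.* Run Algorithm 1 with $\xi=M+1/\vartheta$. Then (6) still holds, and $\log^{3/2}T$ in (8) becomes $\log T$. The original value of $\xi$ was needed only in Lemma 4.6, so it suffices to reprove that lemma.

All operators are now diagonal, and the pinchings in (7) act trivially. The final value of $Y$ on branch $\tau$ is therefore $e^{2\sum H}\mathcal R^\dagger(X_\tau)\preceq I$, where the sum is over the epochs of $\tau$. Let $z$ be the content of block 1. By Lemma 4.4,
$$2\sum H(z)\le2\beta_\tau+5\eta^2K-\ln Z_\tau(z).\tag{10}$$

Let $\mathbb P$ and $\mathbb P^\circ$ be the joint laws of the pool's contents and $\tau$ under the tests $E_y$ and $E_y^\circ$, respectively. Under $\mathbb P^\circ$, the variables $z$ and $\tau$ are independent, so $\mathbb E^\circ Z_\tau(z)^{-\vartheta}\le64$. The Gibbs variational inequality gives
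$$\vartheta\,\mathbb E[-\ln Z_\tau(z)]\le\mathrm{KL}(\mathbb P\|\mathbb P^\circ)+\ln64.\tag{11}$$

Given the contents and the history, let $f=\sin^2\alpha$ and $f^\circ=\sin^2\alpha^\circ$ be the two flag probabilities of a test. If $f^\circ=1$, then $f=1$ and the test contributes no divergence. Otherwise, factoring the difference of squares and using (2) gives
$$0\le f-f^\circ\le\min\{3\Delta\sin\alpha^\circ,\;2\Delta\cos\alpha^\circ\}.$$
The divergence of the test is then at most
$$\frac{(f-f^\circ)^2}{f^\circ}+\frac{(f-f^\circ)^2}{1-f^\circ}\le13\Delta^2\le13\gamma f.$$
By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le13\gamma K$. Together with (10) and (11), this proves Lemma 4.6 for the new $\xi$. The reductions at the start of Section 4 preserve diagonality, so the theorem follows. ∎
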